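# Universality of deep sampled networks through farthest points

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bolager, Burak, Datar, Sun, and Dietrich that sampled ReLU networks of any depth are universal approximators. Every hidden neuron of such a network is determined by two points of the input space. Pairing points with their farthest points yields an injective affine layer, whose only effect on the next layer is to change the inner product. For every inner product, one layer suffices by piecewise linear interpolation of exponentials. The only approximation theorem we use is that of Stone and Weierstrass. The proof allows the same widths as the original and applies to every compact set that is the closure of its interior. We also obtain the Barron rate and universality for tanh at every depth.

## 1 Introduction

Random feature models fix their hidden parameters and fit only the last, linear layer. In the sampled networks of Bolager et al. [2], each hidden weight and bias is computed from a pair of input points. Classical universality theorems do not apply directly, because the available neurons depend on the input space and change from layer to layer. The main theorem of [2] states that these networks are dense in the continuous functions nonetheless. In this work, we derive it from two elementary lemmas, which simplify the argument in three respects.

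**Biases.** We never imitate an arbitrary given network. Instead, we interpolate a function of one variable at knots that the input space provides. Boundary points and gaps in the input space then need no separate treatment.

**Depth.** A neuron built from a point and its farthest point is affine on the whole input space, and such neurons retain all coordinates of the input. This single construction covers every depth and every width that is at least the input dimension.

**Input space.** The original proof works on a neighborhood of a set of positive reach and uses the projection onto that set. We need only that interior points are dense.

## 2 Related work

**Regarding sampled networks,** the construction of weights from pairs of points is due to Galaris et al. [8]. Later work on recurrent networks [3] and Koopman generators [5] invokes the universality theorem of [2] and adopts its assumption on the input space. We know of no second proof.

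**Regarding shallow networks,** it is classical to reduce density to one variable by applying the Stone–Weierstrass theorem to exponentials or cosines [6, 11], and to write piecewise linear functions as sums of ReLUs; see the survey by Pinkus [12]. For tanh, we use the duality argument of Cybenko [4] and analytic continuation in the parameters, as in [10, 13]. The Monte Carlo estimate for Barron functions is the standard one [1, 7].

**Regarding deep networks,** carrying the input through ReLUs that are affine on the domain is a known device; see Hanin and Sellke [9]. There the biases are free, whereas here they must come from the data. The spanning argument in our Lemma 2 is an instance of the monotonicity of the negative farthest point map, studied by Westphal and Schwartz [14].

The closest work is the original proof [2, Section A.1]. We keep its plan of preserving the input until the last hidden layer, and its observation that an interior point can be paired with a neighbor in any direction. That proof starts from the classical universal approximation theorem. It treats biases in four cases, with correcting blocks of five neurons, and moves boundary points inward by projection. It then handles depth by a tangent hyperplane argument, followed by a second construction for wider layers. We use none of these steps and no result of [2]. Our contribution is to replace them by interpolation, farthest point pairs, and a change of inner product.

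## 3 Mathematical framework

Throughout, the input space $\mathcal X\subset\mathbb R^D$ is **nonempty, compact, and the closure of its interior**. This includes every input space allowed in [2] (see Section A.1.1). Spaces of continuous functions carry the uniform norm.

A network with $L$ hidden layers of widths $N_1,\dots,N_L$ and activation function $\phi$ is given by

$$
\Phi^{(0)}(x)=x,\qquad \Phi^{(l)}(x)=\phi\big(W_l\Phi^{(l-1)}(x)-b_l\big),\qquad \Phi(x)=W_{L+1}\Phi^{(L)}(x)-b_{L+1}.
$$

We write $w_{l,i}$ for the $i$th row of $W_l$, and $N_{L+1}$ for the output dimension.

**Definition 1** ([2]). The network $\Phi$ is *sampled* if, for each neuron $i$ of each hidden layer $l$, there are $p,q\in\mathcal X$ with distinct images $P=\Phi^{(l-1)}(p)$ and $Q=\Phi^{(l-1)}(q)$ such that

$$
w_{l,i}=s_1\frac{Q-P}{\|Q-P\|^2},\qquad b_{l,i}=\langle w_{l,i},P\rangle+s_2 .
$$

For ReLU, $\phi(t)=\max\{t,0\}$, the constants are $s_1=1$ and $s_2=0$. For tanh, they are $s_1=2s_2=\ln 3$.

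In [2], the output layer minimizes a loss, which for the density results is the uniform error. A minimizer exists because the outputs form a finite-dimensional space, and it does at least as well as any output layer we exhibit. We may therefore choose the output layer freely.

The following statement contains Theorem 1 of [2] and its sharper form with prescribed widths [2, Section A.1.3].

**Theorem 1.** *Fix $L\ge1$ and widths $N_1,\dots,N_{L-1}\ge D$. The sampled ReLU networks with these widths and arbitrary $N_L$ are dense in $C(\mathcal X,\mathbb R^{N_{L+1}})$. The first $L-1$ hidden layers can be chosen independently of the target function and the accuracy.*

*Sketch of proof:* For any inner product on $\mathbb R^D$, one sampled layer approximates all exponentials, and hence all continuous functions (Lemma 1). For any inner product, there is also an injective affine sampled layer of each width $N\ge D$ (Lemma 2). Such a layer only changes the inner product, so we apply Lemma 2 to the first $L-1$ layers and Lemma 1 to the last. Sections A.1.2 and A.1.3 contain the complete argument.

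The two other approximation results of [2] are stated there for one hidden layer. We prove them for all depths; neither is needed for Theorem 1.

**Theorem 2.** *Fix $L\ge1$ and widths $N_1,\dots,N_{L-1}\ge D$. The sampled tanh networks with these widths and arbitrary $N_L$ are dense in $C(\mathcal X,\mathbb R^{N_{L+1}})$.*

*Sketch of proof:* The available weights and biases fill an open set, which suffices for an analytic activation function. Earlier layers can be chosen to be a homeomorphism followed by an injective linear map. See Section A.1.4.

For the last result, let $\phi$ be ReLU. A function $f$ on $[0,1]^D$ belongs to the Barron space $\mathcal B$ if

$$
\|f\|_{\mathcal B}=\inf_\mu\ \sup_{(a,w,b)\in\operatorname{supp}\mu}|a|\,(\|w\|_1+|b|)<\infty ,
$$

where $\mu$ ranges over the probability measures with $f(x)=\int a\,\phi(\langle w,x\rangle-b)\,d\mu(a,w,b)$.

**Theorem 3.** *Let $\mathcal X=[0,1]^D$, $0\ne f\in\mathcal B$, $\epsilon>0$, and let $\pi$ be a Borel probability measure on $\mathcal X$. For any $L\ge1$, $N_1,\dots,N_{L-1}\ge D$, and $N_L\ge1$, there is a sampled ReLU network $\Phi$ with these widths such that*

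$$
\int_{\mathcal X}|f-\Phi|^2\,d\pi<\frac{(1+\epsilon)\|f\|_{\mathcal B}^2}{N_L}.
$$

*Sketch of proof:* On a connected input space, each ordinary neuron can be approximated using one sampled neuron. The usual Monte Carlo estimate therefore carries over. See Section A.2.

## 4 Illustrative examples

### 4.1 The unit ball

In the closed Euclidean unit ball, the point farthest from the basis vector $e_i$ is $-e_i$. The pair $(p,q)=(-e_i,e_i)$ gives the ReLU neuron $(x_i+1)/2$. These $D$ neurons form an injective affine layer. Lemma 2 shows that the symmetry of the ball plays no role in this construction.

### 4.2 The vertices of a square

Some assumption on the input space is necessary. For $p,q,x\in\{0,1\}^2$, each product $(q_j-p_j)(x_j-p_j)$ is nonnegative. Every sampled ReLU neuron on this set is thus affine, and networks with one hidden layer cannot approximate $x_1x_2$.

## 5 Conclusion

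Universality of sampled ReLU networks follows from two kinds of pairs. Distant pairs transport the input through the early layers, and close pairs supply the knots for interpolation in the last hidden layer. Positive reach is not needed for either.

Like the theorem in [2], our results concern the existence of suitable pairs. They do not bound the probability that a given sampling distribution finds them. We also have not characterized the compact sets on which sampled networks are dense.

# Appendix

## A Sampled networks theory

Given an inner product on $\mathbb R^D$, not necessarily the standard one, and points $p\neq q$, we set

$$
\nu_{p,q}(x)=\phi\left(s_1\frac{\langle q-p,\,x-p\rangle}{\|q-p\|^2}-s_2\right).
$$

For the standard inner product and $p,q\in\mathcal X$, these are the sampled neurons of the first layer. Outside Section A.1.4, $\phi$ is ReLU, so that $s_1=1$ and $s_2=0$.

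We use the Stone–Weierstrass theorem: for a compact Hausdorff space $K$, a subalgebra of $C(K,\mathbb R)$ that contains the constants and separates points is dense. For compact $K\subset\mathbb R^D$, it applies to the span of the exponentials $e^{\langle v,\cdot\rangle}$, $v\in\mathbb R^D$.

### A.1 Universality of sampled networks

#### A.1.1 Input space

The input spaces in [2] are the sets $\{x:\operatorname{dist}(x,\mathcal X')\le\epsilon_I\}$, where $\mathcal X'$ is nonempty and compact and $\epsilon_I>0$ is smaller than its reach. Such a set is compact and is a union of closed balls of radius $\epsilon_I$. It is therefore the closure of its interior, whatever the reach.

#### A.1.2 Networks with a single hidden layer

**Lemma 1.** *For any inner product on $\mathbb R^D$, the span $V$ of the constant $1$ and the neurons $\nu_{p,q}$, with distinct $p,q\in\mathcal X$, is dense in $C(\mathcal X,\mathbb R)$.*

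*Proof.* By the Stone–Weierstrass theorem, it suffices to approximate $e^{\langle v,\cdot\rangle}$ for $v\ne0$. If $p$ is an interior point of $\mathcal X$, then $q=p+\delta v\in\mathcal X$ for small $\delta>0$, and

$$
\phi\big(\langle v,\cdot\rangle-\langle v,p\rangle\big)=\delta\|v\|^2\,\nu_{p,q}\in V. \tag{1}
$$

Let $T=\{\langle v,x\rangle:x\in\mathcal X\}$ and $\eta>0$. Since $T$ is compact and interior points are dense in $\mathcal X$, there are numbers $t_1<\dots<t_n$ of the form $\langle v,p\rangle$, with $p$ interior, such that each $t\in T$ is within $\eta$ of some $t_j$. Let $h$ be the piecewise linear interpolant of $\exp$ at these knots, continued as a constant on either side. If $c_j$ is the jump of its slope at $t_j$, then

$$
h(t)=e^{t_1}+\sum_{j=1}^n c_j\,\phi(t-t_j),
$$

so $h(\langle v,\cdot\rangle)\in V$ by (1). On $(-\infty,\max T]$, both $h$ and $\exp$ are Lipschitz with constant $M=e^{\max T}$, and they agree at the knots. Hence $|h-\exp|\le2M\eta$ on $T$. Letting $\eta\to0$ proves the claim. ∎

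#### A.1.3 Deep networks

**Lemma 2.** *For any inner product on $\mathbb R^D$ and any $N\ge D$, there are $N$ neurons $\nu_{p,q}$, with distinct $p,q\in\mathcal X$, that together agree on $\mathcal X$ with an injective affine map $\mathbb R^D\to\mathbb R^N$.*

*Proof.* For each $q\in\mathcal X$, choose a point $q^*\in\mathcal X$ farthest from $q$. Then $q^*\ne q$, and for $x\in\mathcal X$ the Cauchy–Schwarz inequality gives

$$
\langle q-q^*,\,x-q^*\rangle\ \ge\ \|q-q^*\|^2-\|q-q^*\|\,\|x-q\|\ \ge\ 0 .
$$

Thus $\nu_{q^*,q}$ agrees on $\mathcal X$ with an affine function whose gradient is a positive multiple of $q-q^*$.

The vectors $q-q^*$ span $\mathbb R^D$. Otherwise, since $\mathcal X$ contains a ball, it would contain distinct points $q,r$ with $r-q$ orthogonal to all of them. By Pythagoras,

$$
\|r-r^*\|^2\ \ge\ \|r-q^*\|^2=\|r-q\|^2+\|q-q^*\|^2\ >\ \|q-q^*\|^2 ,
$$

and exchanging $q$ and $r$ gives the opposite inequality, a contradiction. We can therefore take any $N$ pairs $(q^*,q)$ whose differences include a basis. ∎

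**Proof of Theorem 1.** Suppose that $\Phi^{(l-1)}(x)=Ax+c$ on $\mathcal X$, with $A$ injective. This holds for $l=1$. Any distinct $p,q\in\mathcal X$ then define a neuron of layer $l$, whose value at the input $x\in\mathcal X$ is

$$
\phi\left(\frac{\langle A(q-p),\,A(x-p)\rangle}{\|A(q-p)\|^2}\right).
$$

This is $\nu_{p,q}(x)$ for the inner product $\langle u,v\rangle_A=\langle Au,Av\rangle$. If $l<L$, Lemma 2 for this inner product provides $N_l$ neurons such that $\Phi^{(l)}$ again has the form above. We thus reach layer $L$ without using the target function. There, Lemma 1 approximates each coordinate of the target by an affine combination of finitely many neurons. We place all of them in layer $L$ and their coefficients in the output layer. ∎

#### A.1.4 Networks with tanh activation

**Lemma 3.** *Let $\phi=\tanh$, and let $K\subset\mathbb R^D$ be compact with nonempty interior. For any inner product, the constant $1$ and the neurons $\nu_{p,q}$, with distinct $p,q\in K$, span a dense subspace of $C(K,\mathbb R)$.*

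*Proof.* Let $K$ contain the ball with center $z$ and radius $2\rho>0$. The conditions $\rho\|w\|>s_1$ and $|b-s_2-\langle w,z\rangle|<\rho\|w\|$ define a nonempty open set $U$ of pairs $(w,b)$. For $(w,b)\in U$, the points

$$
p=z+\frac{b-s_2-\langle w,z\rangle}{\|w\|^2}\,w,\qquad q=p+\frac{s_1}{\|w\|^2}\,w
$$

lie in $K$, and $\nu_{p,q}=\tanh(\langle w,\cdot\rangle-b)$.

By the Hahn–Banach and Riesz representation theorems, it suffices to show that a finite signed measure $\mu$ on $K$ that annihilates $1$ and all these neurons is zero. The function

$$
F(w,b)=\int_K\big(1+\tanh(\langle w,x\rangle-b)\big)\,d\mu(x)
$$

is real analytic on $\mathbb R^{D+1}$, because $K$ is bounded and tanh is holomorphic on a strip around $\mathbb R$. It vanishes on $U$, and hence everywhere. As $b\to\infty$, we have $\tfrac12e^{2b}(1+\tanh(t-b))\to e^{2t}$ uniformly for bounded $t$. So $\mu$ annihilates all exponentials, and $\mu=0$ by the Stone–Weierstrass theorem. ∎

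**Proof of Theorem 2.** Suppose that $\Phi^{(l-1)}=A\circ H$, where $H$ is a homeomorphism of $\mathbb R^D$ onto an open subset of $\mathbb R^D$ and $A$ is linear and injective. This holds for $l=1$. The set $K=H(\mathcal X)$ is compact with nonempty interior. The neurons available in layer $l$ are $\nu_{p,q}\circ H$, for distinct $p,q\in K$ and the inner product $\langle\cdot,\cdot\rangle_A$.

If $l<L$, take $p$ in the interior of $K$ and $q_i=p+\delta e_i\in K$ for $i=1,\dots,D$, with small $\delta>0$. The neurons $\nu_{p,q_i}$ have linearly independent weights, so they form a homeomorphism $G\colon\mathbb R^D\to(-1,1)^D$. We fill the layer with $N_l-D$ copies of the first neuron. Then $\Phi^{(l)}=A'\circ(G\circ H)$ with $A'y=(y,y_1,\dots,y_1)$, which has the required form.

For $l=L$ and a target $g$, we apply Lemma 3 on $K$ to each coordinate of $g\circ H^{-1}$. ∎

### A.2 Barron spaces

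We first count neurons. The corresponding factor in [2] is six in general, and one for connected input spaces.

**Lemma 4.** *Fix the first $L-1$ hidden layers as in the proof of Theorem 1. Every ordinary ReLU network with one hidden layer of $n$ neurons is a uniform limit on $\mathcal X$ of sampled networks with these layers and $N_L=2n$. If $\mathcal X$ is connected, $N_L=n$ suffices.*

*Proof.* Let $\langle\cdot,\cdot\rangle_A$ be the inner product in layer $L$. Each ordinary neuron can be written as $\phi(\langle v,\cdot\rangle_A-b)$. Constants are absorbed by the output bias, so we may assume $v\neq0$. Let $T=\{\langle v,x\rangle_A:x\in\mathcal X\}$.

If $b\in T$, then (1) and the density of interior points show that the neuron is a uniform limit of multiples of single sampled neurons. If $b\notin[\min T,\max T]$, moving $b$ to the nearer endpoint changes the neuron only by a constant on $\mathcal X$. This settles the connected case, in which $T$ is an interval.

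Otherwise, $b$ lies in a gap $(b_-,b_+)$ of $T$ with $b_\pm\in T$, say $b=\theta b_-+(1-\theta)b_+$. For $t\in T$, the map $s\mapsto\phi(t-s)$ is affine on $[b_-,b_+]$, so

$$
\phi(t-b)=\theta\,\phi(t-b_-)+(1-\theta)\,\phi(t-b_+).
$$

The first case applies to both terms. Any unused neurons receive output weight zero. ∎

**Proof of Theorem 3.** On $[0,1]^D$ we have $|a\,\phi(\langle w,x\rangle-b)|\le|a|(\|w\|_1+|b|)$. In particular, $\|f\|_{\mathcal B}\ge\|f\|_\infty>0$. We can thus choose a representing measure $\mu$ whose integrand is bounded on $\operatorname{supp}\mu\times\mathcal X$ by a constant $C$ with $C^2<(1+\epsilon)\|f\|_{\mathcal B}^2$.

Let $\hat\Phi$ be the average of $N_L$ neurons $a\,\phi(\langle w,\cdot\rangle-b)$ drawn independently from $\mu$. At each $x$, it has mean $f(x)$ and variance at most $C^2/N_L$. By Fubini's theorem, some draw satisfies

$$
\int_{\mathcal X}|f-\hat\Phi|^2\,d\pi\le \frac{C^2}{N_L}<\frac{(1+\epsilon)\|f\|_{\mathcal B}^2}{N_L}.
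$$

The cube is connected, so by Lemma 4, $\hat\Phi$ is a uniform limit of sampled networks with the prescribed widths. The strict inequality holds for any of them that is sufficiently close to $\hat\Phi$. ∎
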